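# The Complexity of General Belief Measures at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking measure keeps the order of magnitude of an infinitesimal probability, and a cumulative measure also keeps its leading coefficient. Weydert's postulates equally admit valuation algebras which keep the first $k$ coefficients. We study inference in these algebras for networks built from a fixed finite set of factors on a finite domain, with integer ranks and rational coefficients.

• For every such language, either inference takes polynomial time at each fixed precision $k$, or it is #P-hard from an explicit precision on. The alternative is decidable.

• If the language can express evidence, or has no zero entries, the hard case is already hard for cumulative measures. In general, the first hard precision can be arbitrarily large.

In particular, we classify the valued constraint languages whose solutions can be counted efficiently within every fixed additive distance of the optimum.

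## 1 INTRODUCTION

An agent who holds plain beliefs, and is prepared to revise them, has to calculate with very improbable events. The quasi-measures of [Weydert 94] leave open how much of such a probability should be retained. Writing it as a series in an infinitesimal $\varepsilon$, we find three attitudes, one for each of Weydert's types of valuation algebra.

• *Orders of magnitude* (**SR**).
Only the leading exponent is kept, as in [Spohn 88].

• *Finite precision* (**SH**).
The first $k$ coefficients are kept as well. The case $k=1$ gives cumulative measures.

• *Full precision* (**SP**).
Nothing is neglected.

One of Weydert's reasons for leaving full precision is its computational cost. So we should like to know when rounding makes inference feasible. The two ends of the scale are well understood. Computing ranks is valued constraint satisfaction, classified in [Kolmogorov, Krokhin, Rolínek 17] together with [Bulatov 17, Zhuk 20]. Computing real probabilities is weighted counting, classified in [Bulatov 13, Dyer, Richerby 13, Cai, Chen, Lu 16].

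Neither theory settles the middle. There we have to add up the weights of all worlds within a bounded distance of the best rank. These may be exponentially many, and they lack the closure properties on which the counting algorithms depend. There are results for special cases, such as nearly minimal cuts [Karger, Stein 96] and their generalizations [Fulla, Uppman, Živný 18], but we know of no earlier classification.

We are going to determine, for all finite languages with integer ranks and rational coefficients, whether every finite precision is tractable. First, we state the criterion. Next, we show how to sum over certain sets of optimal worlds. The central step is then to partition the nearly optimal worlds into polynomially many such sets. After proving hardness and decidability, we return to the three types of belief measures.

## 2 BELIEF NETWORKS

Order $\mathbb R[[\varepsilon]]$ by the sign of the lowest coefficient, and let $\mathcal V_\infty$ be its non-negative part. For $1\le k<\infty$, we obtain $\mathcal V_k$ by identifying positive series whose ratio lies in $1+\varepsilon^k\mathbb R[[\varepsilon]]$. For $\mathcal V_0$, we identify those of equal order.

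These ratios form convex multiplicative groups, so sums, products and the ordering pass to the quotients, which satisfy Weydert's postulates. $\mathcal V_0$ is the integer ranking algebra and $\mathcal V_1$ the corresponding cumulative algebra. All $\mathcal V_k$ with $1\le k<\infty$ have type **SH**.

**Definition 2.1** Let $D$ be a finite non-empty set. A *factor* is a function from some $D^r$ to the non-negative elements of $\mathbb Q[\varepsilon]$. A *language* $\Gamma$ is a finite set of factors. A *network* $N$ consists of finitely many variables and a list of *constraints* $c$, each applying some $f_c\in\Gamma$ to a tuple of variables, its *scope*. Repetitions are allowed. A *world* $x$ assigns values in $D$ to the variables, and $x_c$ is its tuple on the scope of $c$. We set
$$N(x)=\prod_c f_c(x_c),\qquad Z(N)=\sum_x N(x).$$
The problem $Z_k(\Gamma)$ is to compute $Z(N)$ in $\mathcal V_k$, i.e. its order and the $k$ consecutive coefficients starting there, or to report that it is zero.

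If $Z(N)\ne0$, normalization gives a quasi-measure on the worlds. We write $\kappa_f(t)$ and $\kappa_N(x)$ for the orders, or *ranks*, of $f(t)$ and $N(x)$, and $W_N(x)$ for the lowest coefficient of $N(x)$. Zero has rank $\infty$. Tuples and worlds of finite rank are *possible*, and the possible tuples of a factor form its *support*. Operations on $D$ act coordinatewise on tuples and worlds. The sum of two networks joins their lists of constraints.

A *pinning* $\sigma$ is a partial assignment. For $C\subseteq D$, let $\mu_C(N,\sigma)$ be the least rank of a $C$-valued world extending $\sigma$. Let $O_C(N,\sigma)$ be the set of possible such worlds attaining it. We call them *optimal*. Pinnings are tools of the proof and not part of the input.

We need two forms of linear programming duality for a rational matrix $A$: the minimax theorem and strict complementarity [Tucker 56].

**D.1** If for every positive integer row vector $w$ some entry of $wA$ is $\le0$, then there is a rational probability vector $q$ with $Aq\le0$.

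**D.2** If such a $q$ exists, we can choose it together with an integer vector $w\ge0$ such that $wA\ge0$, where $w_i>0$ iff $(Aq)_i=0$, and $q_g>0$ iff $(wA)_g=0$.

Fix a smallest set $C\subseteq D$, the *core*, for which some probability distribution $\nu$ on maps $u:D\to C$ satisfies
$$\sum_u\nu(u)\,\kappa_f(ut)\le\kappa_f(t)\quad\text{for all } f\in\Gamma \text{ and all possible } t. \tag{1}$$
Choose $\nu$ by **D.2**, taking the pairs $(f,t)$ as rows, the support-preserving maps $D\to C$ as columns, and $\kappa_f(ut)-\kappa_f(t)$ as entries. Both $C$ and $\nu$ can be computed. Let $U$ be the support of $\nu$. A possible tuple is *tight* for $f$ if (1) is an equality.

We read the vector $w$ as a network $J$ whose variables are the elements of $D$. It contains precisely the tight pairs $(f,t)$, with multiplicities. For support-preserving $z:D\to C$,
$$\kappa_J(z)\ge\kappa_J(\mathrm{id}),\quad\text{with equality iff } z\in U. \tag{2}$$

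Every world $x$ extending $\sigma$ satisfies
$$\kappa_N(x)\ \ge\ \sum_u\nu(u)\,\kappa_N(ux)\ \ge\ \sum_u\nu(u)\,\mu_C(N,u\sigma). \tag{3}$$
In particular, $\mu_D(N,\emptyset)=\mu_C(N,\emptyset)$.

**Definition 2.2** $X(N,\sigma)$ is the set of possible worlds extending $\sigma$ for which both steps of (3) are equalities. That is, each $x_c$ is tight and $ux\in O_C(N,u\sigma)$ for all $u\in U$. We call $(N,\sigma)$ *tight* iff $X(N,\sigma)\ne\emptyset$. In this case $X(N,\sigma)=O_D(N,\sigma)$. The *top function* of $(N,\sigma)$ equals $W_N$ on this set and vanishes elsewhere.

**Definition 2.3** A non-negative matrix has *block rank one* iff any two rows are proportional or have disjoint supports. A non-negative function $F$ on worlds is *balanced* iff, for all disjoint sets of variables $Y,Y'$, the matrix
$$M(p,q)=\sum\{F(x)\mid x_Y=p,\ x_{Y'}=q\}$$
has block rank one. $\Gamma$ is *top-balanced* iff the top function of every tight pair is balanced.

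Balance extends to overlapping $Y,Y'$. The matrix then splits according to the values on $Y\cap Y'$ into submatrices of the one for $Y$ and $Y'\setminus Y$.

It remains to specify the critical precision. Take $\Gamma_0\subseteq\Gamma$ such that every factor with a zero entry has the same support as some member of $\Gamma_0$. Let $J_0$ be the network on the variable set $D$ which contains $(f,t)$ once for each $f\in\Gamma_0$ and each possible $t$. Choosing $\Gamma_0$ to minimize it, we set
$$k_\Gamma=1+\kappa_{J_0}(\mathrm{id})-\mu_D(J_0,\emptyset).$$

**Theorem 2.1** Let $\Gamma$ be a language.

1. If $\Gamma$ is top-balanced, then $Z_k(\Gamma)$ can be solved in polynomial time for each fixed finite $k$.
2. Otherwise, $Z_k(\Gamma)$ is #P-hard under Turing reductions for all $k\ge k_\Gamma$.
3. It is decidable which case holds.

The proof occupies Sections 3 to 5. We begin with some properties of tight pairs.

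**Theorem 2.2**

1. Each $u\in U$ restricts to a permutation of $C$ preserving every $\kappa_f$ on $C$. Hence $O_C(N,\tau)\subseteq X(N,\tau)$ for $C$-valued $\tau$.
2. Suppose we pin or identify further variables in a way respected by some member of $X(N,\sigma)$. Then the new pair is tight, and its $X$ consists of the members which respect the change.
3. For networks on the same variables, $X(N+N',\sigma)=X(N,\sigma)\cap X(N',\sigma)$ whenever this intersection is non-empty.

**Proof:** 1. By (3), each $u\in U$ preserves unpinned optimality. So every network with a possible world has an optimal world with values in $u(C)$. Apply this to the networks on $D$ which contain exactly the possible pairs $(f,t)$, with arbitrary positive multiplicities. Then **D.1** gives (1) with $u(C)$ in place of $C$, whence $u(C)=C$.

Thus $u$ permutes the possible tuples of $f$ over $C$. Summing (1) over these tuples shows that all of them are tight. Expanding the squares now gives $\sum_t\sum_u\nu(u)(\kappa_f(ut)-\kappa_f(t))^2=0$.

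2, 3. A world which is optimal remains so among fewer competitors, and a common minimizer of two functions minimizes their sum. Applied to each $ux$, this shows that the new pairs are tight. The descriptions follow from $X=O_D$. ∎

Cores of valued languages are treated in [Kozik, Ochremiak 15, Thapper, Živný 16]. Balance is the criterion of [Cai, Chen, Lu 16] for real weights. Our condition imposes it on leading coefficients only, and only under tight pinnings.

## 3 OPTIMAL WORLDS

Throughout Sections 3 and 4, $\Gamma$ is top-balanced.

Given worlds $x^1,\dots,x^n$ of $N$, let $N/(x^1,\dots,x^n)$ be the network on the variable set $D^n$ obtained by replacing each variable $v$ by $(x^1_v,\dots,x^n_v)$. Its worlds are the operations $g:D^n\to D$, and its value at $g$ is $N(g(x^1,\dots,x^n))$.

Let $\delta$ pin each $(a,\dots,a)$ to $a$. Let $\mathcal K_n$ be the set of networks $K$ on $D^n$ for which all $n$ projections belong to $X(K,\delta)$. By **2.2**, $\mathcal K_n$ is closed under sums, and it contains $N/(x^1,\dots,x^n)$ whenever all $x^i\in X(N,\sigma)$.

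An operation $m$ is *Mal'tsev* iff $m(a,b,b)=m(b,b,a)=a$ for all $a,b$.

**Theorem 3.1** Some Mal'tsev operation $m$ on $D$ preserves every $X(N,\sigma)$. Some Mal'tsev operation $m'$ on $C$ preserves every $O_C(N,\tau)$.

**Proof:** By **2.2.3**, there is $K\in\mathcal K_3$ such that $X(K,\delta)\subseteq X(K',\delta)$ for all $K'\in\mathcal K_3$. Consider the matrix of its top function for $Y=\{(a,b,b)\}$ and $Y'=\{(b,b,a)\mid a\ne b\}$.

The first two projections agree on $Y'$, so their rows have the same support. The last two agree on $Y$. Hence some $m\in X(K,\delta)$ agrees with the first projection on $Y$ and with the third on $Y'$, i.e. it is Mal'tsev. If $x,y,z\in X(N,\sigma)$, then $m$ is optimal for $N/(x,y,z)$ under $\delta$. So $m(x,y,z)$ extends $\sigma$ and has the rank of $x$.

For any $u\in U$, the restriction of $(u|_C)^{-1}\circ u\circ m$ to $C$ will do as $m'$, by **2.2.1**. ∎

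An operation is *cyclic* iff it is invariant under rotation of its arguments. A *local distribution* for a network gives each variable a probability distribution on values and each constraint one on possible tuples. We require that the marginal at each position of a scope is the distribution of the variable there. Its rank is the sum of the expected ranks of the constraints. We use three known results.

**K.1** [Barto, Kozik 12] A Mal'tsev operation on a finite set $C$ generates a cyclic operation of each prime arity $p>|C|$.

**K.2** Constraint satisfaction with pinnings, over finitely many relations on a finite set, takes polynomial time if the relations are preserved by a Mal'tsev operation [Bulatov, Dalmau 06], or by an idempotent cyclic operation of arity at least 2 [Bulatov 17, Zhuk 20].

**K.3** [Kolmogorov, Krokhin, Rolínek 17] Consider finitely many cost functions with values in $\mathbb Q\cup\{\infty\}$. Suppose that one distribution $\omega$ on cyclic operations of arity $p\ge2$ satisfies $\sum_g\omega(g)\kappa(g(t^1,\dots,t^p))\le\frac1p\sum_i\kappa(t^i)$ for all of them. Call a local distribution *admissible* iff each variable takes only values which it takes in possible worlds. Then the least rank of a world equals the least rank of an admissible local distribution.

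We apply **K.3** over $C$, treating pins as unary costs with values $0$ and $\infty$.

**Theorem 3.2** Given $N$ and a $C$-valued $\tau$, we can compute $\mu_C(N,\tau)$ in polynomial time. If it is finite, we can also compute

1. sets $L_c$ such that an admissible local distribution has rank $\mu_C(N,\tau)$ iff its constraint distributions are supported on the $L_c$,
2. the projections $O_c=\{y_c\mid y\in O\}$ of $O=O_C(N,\tau)$.

Moreover, a $C$-valued world $y$ extending $\tau$ belongs to $O$ iff $y_c\in O_c$ for all $c$.

**Proof:** Let $\gamma$ be a cyclic operation of arity $p$ generated by $m'$. Any $p$ possible tuples of a factor over $C$ define a constraint on the variable set $C^p$. Give all these constraints positive multiplicities, obtaining $K$, and let $K'$ be the sum of the $p$ rotations of $K$.

The set $O_C(K',\delta)$ is non-empty and closed under rotation and under $\gamma$. Applying $\gamma$ to the rotations of one member gives a cyclic member $h$. Comparing $h$ with a projection in $K'$ shows that $\kappa_K(h)$ is at most the average rank of the projections in $K$.

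Now **D.1** provides the distribution required in **K.3**, on idempotent support-preserving operations. By **K.2**, we can determine the admissible values, and a linear program gives $\mu_C$. Further pinning gives the $O_c$.

Let $L_c$ be the union of the supports at $c$ of all optimal solutions of this program. Complementary slackness gives 1. The last claim follows because $O_c\subseteq L_c$ and a possible world is an admissible local distribution. ∎

Outside the core, deciding whether a pinning has a possible extension may be NP-hard. Nevertheless, the sets $X(N,\sigma)$ remain accessible.

**Theorem 3.3** Given $(N,\sigma)$, we can decide in polynomial time whether $X(N,\sigma)$ is empty, and find a member if it is not.

**Proof:** We may assume that $\mu_C(N,u\sigma)$ is finite for every $u\in U$. Let $L^u_c$ be the corresponding sets from **3.2**, and put
$$R^0_c=\{t\mid t\text{ is tight for } f_c \text{ and } ut\in L_c^u\text{ for all }u\in U\}.$$
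Then $X=X(N,\sigma)$ is the set of worlds extending $\sigma$ with all $x_c\in R^0_c$. These relations need not be closed under $m$, so we first prune them.

We maintain value sets $B_v$ and relations $R_c\subseteq R^0_c$ over them, which contain the values and tuples of all members of $X$. Initially $B_v=\{\sigma_v\}$ if $v$ is pinned, and $B_v=D$ otherwise.

Let $P_l$ be the following network. Its variables are the $(v,a_1,\dots,a_l)$ with $a_i\in B_v$. For each $c$ with scope $(v_1,\dots,v_r)$ and all $t^1,\dots,t^l\in R_c$, it applies $f_c$ to the variables $(v_i,t^1_i,\dots,t^l_i)$, $i\le r$. A pinned variable has just one copy, which inherits its pin. We take $P_0=N$. Let $p=|D|^r$ for the largest arity $r$ in $\Gamma$. We apply two rules as long as possible.

*Rule 1.* Delete each value or tuple which has probability zero in all local distributions supported on the $B_v$ and $R_c$. If there is no such distribution, $X$ is empty.

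*Rule 2.* Let $u\in U$ and $1\le l\le p$, and consider possible $C$-valued worlds extending $u\sigma$. Suppose that $P_l$ has one with $(v,a_1,\dots,a_l)\mapsto b$, whereas $P_{l-1}$ has none with $(v,a_1,\dots,a_{l-1})\mapsto b$. Then delete $a_l$ from $B_v$, along with the tuples using it at $v$.

Rule 1 is clearly sound. For Rule 2, let $h$ be the given world of $P_l$. If $x\in X$ had $x_v=a_l$, then $(v',\bar a)\mapsto h(v',\bar a,x_{v'})$ would be an excluded world of $P_{l-1}$. The rules take polynomial time by linear programming and **3.2**.

When they stop, there is a rational local distribution $\lambda$ with full support on the $B_v$ and $R_c$. For the analysis, give the constraints of $P_p$ multiplicities $Q\lambda_c(t^1)\cdots\lambda_c(t^p)$, where $Q$ is a common denominator.

Every possible $C$-valued world $h$ of $P_p$ extending $u\sigma$ maps $p$ independent samples of $\lambda$ to a local distribution for $(N,u\sigma)$, of rank $\kappa_{P_p}(h)/Q$. This distribution is admissible: since Rule 2 does not apply, each value of $h$ can be followed down from $P_p$ to $P_0$. So $\kappa_{P_p}(h)\ge Q\mu_C(N,u\sigma)$, with equality iff all tuples of $h$ lie in the respective $L^u_c$.

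It follows that the $p$ worlds $(v,\bar a)\mapsto a_i$ belong to $X(P_p,\sigma)$. By **3.1**, so does $(v,\bar a)\mapsto g(\bar a)$ for every $p$-ary operation $g$ generated by $m$. Hence $g(t^1,\dots,t^p)\in R_c^0$ for all $t^i\in R_c$.

Because $p\ge|R_c|$, the closure $\bar R_c$ of $R_c$ under $m$ is contained in $R^0_c$. Thus $X$ is the solution set of the $\bar R_c$ under $\sigma$, and **K.2** applies. ∎

**Theorem 3.4** Given $(N,\sigma)$, we can compute $\sum_{x\in X(N,\sigma)}W_N(x)$ in polynomial time.

**Proof:** We may assume that the pair is tight. By **2.2.2** and **3.3**, we can extend a partial assignment to a member of $X=X(N,\sigma)$ whenever this is possible. For this, we compute a member for the extended pinning and check that its rank is $\mu_D(N,\sigma)$.

Number the variables $1,\dots,n$, and let $F_i$ be the marginal of the top function $F$ on the first $i$ of them. By balance, $q_i(b)=F_i(\bar a,b)/F_{i-1}(\bar a)$ is the same for all $\bar a$ with $F_i(\bar a,b)>0$. Hence, for $x\in X$,
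$$F_i(x_1,\dots,x_i)=F(x)\Big/\prod_{l>i}q_l(x_l).$$
Suppose that $q_{i+1},\dots,q_n$ are known. Then we can evaluate $F_i$ anywhere by finding an extension in $X$. To get $q_i(b)$, choose $x\in X$ with $x_i=b$ and evaluate $F_i(x_1,\dots,x_{i-1},a)$ for all $a$. Finally we reach the desired sum $F_0$. All numbers are ratios of partial sums of $F$ and have polynomial length. ∎

The construction in **3.1** follows [Bulatov, Dalmau 07], and the recursion in **3.4** follows [Cai, Chen, Lu 16]. The passage to cyclic distributions in **3.2** has its model in [Kozik, Ochremiak 15].

## 4 NEARLY OPTIMAL WORLDS

A natural way to sort worlds is by the first place at which they leave the optimal set [Lawler 72]. We shall do this for the core images $ux$. The difficulty is that conditions on $ux$ need not be preserved when $m$ is applied to $x$. We are going to order these conditions in such a way that boundedly many pins settle all of them.

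**Theorem 4.1** For each $q$ there is $d$, depending only on $q$ and $\Gamma$, with the following property. If a set $E$ of $C$-valued worlds is closed under $m'$, if $y^1,\dots,y^d\in E$, and if $c_1,\dots,c_d$ are constraints, then some $y\in E$ has $y_{c_i}=y^i_{c_i}$ for at least $q$ indices $i$.

**Proof:** Colour $i<i'$ by $(y^{i'}_{c_i},y^i_{c_{i'}})$. By Ramsey's theorem, we may assume that all pairs from $1,\dots,2q-1$ have the same colour $(a,b)$. Put
$$y=m'(\cdots m'(m'(y^1,y^2,y^3),y^4,y^5)\cdots,y^{2q-2},y^{2q-1}).$$
On $c_i$, the successive arguments are $b,\dots,b,y^i_{c_i},a,\dots,a$. For odd $i$, the Mal'tsev identities give $y^i_{c_i}$. ∎

Next, we grade the ways of leaving an optimal set. Let $A_1$ consist of all $(f;t^1,t^2,t^3)$, where the $t^i$ are possible tuples of $f$ over $C$. Given $A_l$, apply **D.2** to the matrix with rows $A_l$ and entries
$$\kappa_f(g(t^1,t^2,t^3))-\tfrac13\textstyle\sum_i\kappa_f(t^i).$$
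Its columns are the idempotent $g:C^3\to C$ for which all entries are finite. The uniform distribution on the projections verifies the hypothesis. We obtain a distribution $\omega_l$, and let $A_{l+1}$ be the set of rows with expectation zero. We stop at the first $s$ with $A_{s+1}=A_s$.

At this last stage, **D.2** gives positive weights to all rows. They define a network on $C^3$ whose optimal worlds under $\delta$ form the support of $\omega_s$ and include the projections. By **3.1**,
$$\omega_s(m')>0. \tag{4}$$

Fix a non-empty $O=O_C(N,\tau)$. For $C$-valued $y$ extending $\tau$, call $e(y)=\kappa_N(y)-\mu_C(N,\tau)$ its *excess*. Suppose that three such worlds have a triple in $A_l$ at every constraint, and that $n_l$ of these triples are outside $A_{l+1}$. Then
$$0\le\sum_g\omega_l(g)\,e(g(y^1,y^2,y^3))\le\tfrac13\sum_i e(y^i)-\eta\,n_l, \tag{5}$$
where $\eta>0$ depends only on $\Gamma$. The second inequality is an equality if $n_l=0$. By induction, three members of $O$ have all their triples in $A_s$.

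**Definition 4.1** A possible world $y$ has a *violation* at $c$, relative to $O$, iff $y_c\notin O_c$. Its *level* is the largest $l\le s$ such that $(f_c;y_c,y_c,t)\in A_l$ for all $t\in O_c$.

By **3.2**, a world of finite positive excess has a violation. Pinning that scope to its values raises the least rank by at least one. Hence *$y$ becomes optimal after at most $e(y)$ scopes have been pinned to its values.*

**Theorem 4.2** For each $j$ there is $d$, depending only on $j$ and $\Gamma$, with the following property. Let $E=O_C(N,\tau')$ with $\tau'\supseteq\tau$. Suppose that, relative to $O$, its members have excess at most $j$ and no violations of level below $l$. Then there are no constraints $c_1,\dots,c_d$ and worlds $y,y^1,\dots,y^d\in E$ such that, for all $i$,

1. $y^i$ agrees with $y$ on $c_1,\dots,c_{i-1}$,
2. $y^i$ has a violation of level $l$ at $c_i$, and $y$ does not.

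**Proof:** Suppose that they exist for a sufficiently large $d$. Conditions 1 and 2 make the $c_i$ distinct.

*Case $l<s$.* For each $i$ there is $t^i\in O_{c_i}$ with $(f_{c_i};y^i_{c_i},y^i_{c_i},t^i)\notin A_{l+1}$. Applying **4.1** first in $E$ and then in $O$, we find $y^*\in E$ and $o\in O$ such that $y^*_{c_i}=y^i_{c_i}$ and $o_{c_i}=t^i$ for more than $j/\eta$ indices. Since $y^*$ has no violation below level $l$, all triples of $(y^*,y^*,o)$ lie in $A_l$. This contradicts (5).

*Case $l=s$.* Now $y_{c_i}\in O_{c_i}$ for all $i$. By **4.1**, some $o\in O$ agrees with $y$ on $c_i$ for all $i$ in a set $I$, which we can make as large as we wish.

All triples of $(y,y,o)$ lie in $A_s$. By (5), the worlds $g(y,y,o)$, for $g$ in the support of any $\omega_h$, have excess bounded in terms of $j$ and $\Gamma$. So there is a set $T$ of variables such that each of them is optimal given $\tau$ and its own values on $T$. The size of $T$ is bounded independently of $I$.

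We claim that
$$y'\in E \text{ and } y'_T=y_T\quad\text{imply}\quad m'(y',y,o)\in O. \tag{6}$$
Suppose that all triples of $(y',y,o)$ lie in $A_h$, as they do for $h=1$, and that $n_h$ of them are outside $A_{h+1}$. Because $e(y')=e(y)$, (5) and its equality case give
$$\sum_g\omega_h(g)\,e(g(y',y,o))\le\sum_g\omega_h(g)\,e(g(y,y,o))-\eta\,n_h.$$
But $g(y',y,o)$ extends $\tau$ and agrees with $g(y,y,o)$ on $T$. So each term on the left is at least the corresponding term on the right. Hence $n_h=0$, and corresponding terms are equal. We can therefore continue up to $h=s$. There, (4) gives $e(m'(y',y,o))=e(m'(y,y,o))=e(o)=0$, which proves (6).

Take $|I|>|C|^{|T|}$. Then there are $i<i'$ in $I$ with $y^i_T=y^{i'}_T$. The world $y'=m'(y^i,y^{i'},y)$ belongs to $E$ and agrees with $y$ on $T$. On $c_i$, the worlds $y^{i'}$, $y$ and $o$ coincide. Therefore
$$m'(y',y,o)_{c_i}=y'_{c_i}=y^i_{c_i}\notin O_{c_i},$$
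contradicting (6). ∎

We can now prove the decomposition on which the algorithm rests.

**Theorem 4.3** Fix $j$. Given $N$ with $\mu=\mu_D(N,\emptyset)<\infty$, we can in polynomial time partition $\{x\mid\kappa_N(x)\le\mu+j\}$ into sets $X(N',\sigma')$. Here $N'$ arises from $N$ by deleting some constraints whose scopes are pinned by $\sigma'$.

**Proof:** "Bounded" will mean bounded in terms of $j$ and $\Gamma$. Let $\kappa_N(x)\le\mu+j$. By (1) and (3), the set $\Delta$ of constraints at which $x$ is not tight has bounded size, and $\kappa_N(ux)\le\mu+j/\nu(u)$ for each $u\in U$.

*Labels.* For each $u$, start with the empty pinning $\tau$. As long as $ux\notin O_C(N,\tau)$, choose the first violation of $ux$ relative to this set, ordered by level and then by constraint. Pin its scope to the values of $ux$. This produces a list of constraints of bounded length.

The *label* of $x$ consists of $\Delta$, these lists, and the restriction $\sigma$ of $x$ to all scopes involved. With $N'=N-\Delta$, we have $x\in X(N',\sigma)$. There are polynomially many candidates for a label, so it suffices to decompose the worlds having a given one.

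For a candidate, use **3.3** to find $x\in X(N',\sigma)$. Discard the candidate unless there is such an $x$ and

- $\kappa_N(x)\le\mu+j$, and $x$ is not tight at any constraint of $\Delta$,
- each constraint listed for $u$ is a violation of $ux$ at its step,
- each $ux$ is optimal after its last step.

These tests do not depend on the choice of $x$, because $\sigma$ and the ranks of $x$ and $ux$ are constant on $X(N',\sigma)$.

A member $x$ of $X(N',\sigma)$ now has the candidate label iff no violation precedes a listed one. This is a list of conditions of the form "at step $i$, $ux$ has no violation of level $l$ at $c$". We group them by $(u,i,l)$ and order the boundedly many groups by increasing $l$.

*Refinement.* We build a tree with root $\sigma$. Its nodes are pinnings $\sigma'$ respected by some member of $X(N',\sigma)$. By **2.2.2**, these members form $X(N',\sigma')$. Put $E_u=O_C(N,u\sigma')$. This set contains $uX(N',\sigma')$. Its rank is the same at all nodes, so it shrinks along each branch.

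At a node, look for the first condition which fails for some member of the corresponding $E_u$. This takes polynomial time by **3.2**. If there is none, output $X(N',\sigma')$. Otherwise, create a child for each way of pinning the scope concerned which satisfies the condition and is respected by a member of $X(N',\sigma')$. The output sets are disjoint, and their union is the set of worlds with the given label.

It remains to bound the depth. Consider the nodes of a branch which treat the group $(u,i,l)$, with constraints $c_1,\dots,c_d$. At the first of them, no member of $E_u$ has a violation of level below $l$ at step $i$, since all such conditions come earlier. Let $y^h$ witness the failure at the $h$-th node, and let $y=ux$ for a world $x$ of the node following the last one. These worlds satisfy 1 and 2 of **4.2**, so $d$ is bounded. Hence the tree has bounded size. ∎

**Proof of 2.1.1:** We get $\mu=\mu_D(N,\emptyset)$ from **3.2**. Suppose that it is finite and $k\ge1$. For possible $x$,
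$$N(x)=\varepsilon^{\kappa_N(x)}W_N(x)\prod_c\bigl(1+\theta_c(x_c)\bigr),\qquad\theta_c(x_c)\in\varepsilon\,\mathbb Q[\varepsilon].$$
Modulo $\varepsilon^{\mu+k}$, only worlds of rank at most $\mu+k-1$ matter. Partition them by **4.3**. On each part, $\kappa_N$ and $W_N/W_{N'}$ are constant.

In the expansion of the product, only terms with fewer than $k$ factors $\theta_c$ matter. For each of these polynomially many terms, split the part according to the values on their scopes. By **2.2.2**, each non-empty piece is again of the form $X(N',\sigma'')$. We sum over it by **3.4**. ∎

## 5 HARDNESS AND DECIDABILITY

For a symmetric non-negative rational matrix $A$ and a graph $H$, put $Z_A(H)=\sum_\xi\prod_{vv'\in E(H)}A(\xi_v,\xi_{v'})$, where $\xi$ maps vertices to indices. Computing $Z_A$ is #P-hard unless $A$ has block rank one [Bulatov, Grohe 05]. To use this, we have to simulate a tight pinning many times while losing only a bounded amount of precision.

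**Proof of 2.1.2:** Let $(N,\sigma)$ be tight, and suppose that the matrix $M$ of its top function for the disjoint sets $Y,Y'$ does not have block rank one. We may assume that these sets contain no pinned variables. Choose $x\in X(N,\sigma)$.

Introduce a *root* variable for each $a\in D$, and replace each pinned variable $v$ of $N$ by the root $\sigma_v$. The network $N/x$ on the roots contains only tight pairs. So for large $b$ we can remove it from $b$ copies of $J$. Put
$$G=N+(bJ-N/x),\qquad g_0=b\,\kappa_J(\mathrm{id}).$$
Let $z$ be a support-preserving assignment to the roots and $y$ a world of $N$ extending $z\sigma$. Then
$$\kappa_G(y,z)=\kappa_N(y)-\kappa_N(zx)+b\,\kappa_J(z).$$
We claim that this is at least $g_0$. First let $y$ and $z$ be $C$-valued. If $z\in U$, the claim follows from (2) and the optimality of $zx$. If $z\notin U$, it follows from (2) for large $b$. The general case follows by averaging over $(uy,uz)$, using (1).

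Let $M_z(p,q)$ be the coefficient of $\varepsilon^{g_0}$ in the sum of $G(y,z)$ over all $y$ with $y_Y=p$ and $y_{Y'}=q$. It is non-negative by the claim, and $M_{\mathrm{id}}$ is a positive multiple of $M$. Let $A$ be the direct sum of the matrices $M_zM_z^{\mathsf T}$ over all support-preserving permutations $z$ of $D$.

Two rows of $M$ are neither proportional nor disjointly supported. By the Cauchy–Schwarz inequality, they give a positive non-singular $2\times2$ submatrix of $A$. So $Z_A$ is #P-hard, even on connected graphs.

Given a connected graph $H$, take a copy of $Y$ for each vertex. For each edge, take two copies of $G$, attached to its endpoints and sharing a fresh copy of $Y'$. All copies share the roots, and their other variables are fresh. Add one copy of $J_0$ on the roots, and set
$$\rho=2|E(H)|\,g_0+\kappa_{J_0}(\mathrm{id}).$$
Because $J_0$ forces $z$ to preserve supports, every world has rank at least $\rho-k_\Gamma+1$. This remains true if some roots are identified. So an oracle for $Z_k(\Gamma)$, $k\ge k_\Gamma$, supplies the coefficient of $\varepsilon^\rho$ for each identification of the roots.

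Möbius inversion on the partitions of $D$ now gives the contribution of the injective $z$. Such a $z$ contributes only if it permutes each support, in which case $J_0(z)=J_0(\mathrm{id})$. The contribution is therefore
$$W_{J_0}(\mathrm{id})\sum_z Z_{M_zM_z^{\mathsf T}}(H)=W_{J_0}(\mathrm{id})\,Z_A(H).\qquad∎$$

Top-balance speaks about infinitely many networks. The next theorem reduces it to the existence of two finite objects. Write
$$\alpha_{ab}=(a,a,a,b,b,b),\quad\beta_{ab}=(a,a,b,b,b,a).$$

**Theorem 5.1** $\Gamma$ is top-balanced iff

1. some Mal'tsev operation belongs to $X(K,\delta)$ for all $K\in\mathcal K_3$, and
2. some permutation $\pi=(\pi_1,\dots,\pi_6)$ of $D^6$ fixes each $\alpha_{ab}$, maps each $\beta_{ab}$ to $\beta_{ba}$, and satisfies
$$\pi_i\in X(K,\delta)\ \text{ for all } i,\qquad\prod_iW_K(\pi_i)=\prod_iW_K(\mathrm{pr}_i)$$
for all $K\in\mathcal K_6$, where the $\mathrm{pr}_i$ are the projections.

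**Proof:** A non-negative matrix has block rank one iff no $2\times2$ submatrix has exactly one zero and, for all $p,p',q,q'$,
$$M_{pq}^2M_{pq'}M_{p'q'}^2M_{p'q}=M_{pq'}^2M_{pq}M_{p'q}^2M_{p'q'}. \tag{7}$$

Assume 1 and 2, and let $(N,\sigma)$ be tight. As in **3.1**, the Mal'tsev operation preserves $X=X(N,\sigma)$, which excludes submatrices with exactly one zero. By the same quotient argument, $\pi$ permutes $X^6$ and preserves the product of the six weights. It maps the sextuples counted on the left of (7) onto those counted on the right. So the top function is balanced.

Conversely, let $\Gamma$ be top-balanced. Condition 1 was shown in **3.1**. Fix $K\in\mathcal K_6$ with top function $F$, and give each map $\pi:D^6\to D^6$ the weight $\prod_iF(\pi_i)$. Among the maps fixing all $\alpha_{ab}$, let $S$ contain those fixing all $\beta_{ab}$, and $S'$ those sending each $\beta_{ab}$ to $\beta_{ba}$.

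Take $n\ge1$ and a partition of $D^6$. By **2.2**, the restriction of $F^n$ to worlds constant on its blocks is zero or again a top function. So (7) applies with the $\alpha_{ab}$ as row variables and the $\beta_{ab}$ as column variables. It says that the $n$-th powers of the weights have the same sum over the block-constant members of $S$ and of $S'$.

By Möbius inversion, the same holds for their injective members. Since $n$ is arbitrary, these have the same multiset of non-zero weights. The identity belongs to $S$, so some permutation in $S'$ satisfies 2 for this $K$.

Finally, suppose that each permutation $\pi\in S'$ fails for some $K_\pi$. Consider $K=\sum_\pi n_\pi K_\pi$ with positive integers $n_\pi$. If a coordinate of $\pi$ is outside some $X(K_{\pi'},\delta)$, then $\pi$ fails for $K$ by **2.2.3**. Otherwise, the logarithm of the ratio of the two products in 2 is a non-zero linear form in the $n_{\pi'}$. By avoiding finitely many hyperplanes, we make every $\pi$ fail for $K$. This contradicts the preceding paragraph. ∎

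**Proof of 2.1.3:** A network on $D^n$ is a vector of multiplicities of fixed length. For fixed $g$, the statement $g\in X(K,\delta)$ is a boolean combination of linear inequalities in this vector. By prime factorization of the rational coefficients, the product equation in **5.1** is a system of linear equations. For each of the finitely many candidate operations, conditions 1 and 2 are therefore sentences of Presburger arithmetic, which is decidable. ∎

The use of sixth powers and of (7) is due to [Dyer, Richerby 13], and was extended to weights in [Cai, Chen, Lu 16]. Isolating injective maps by Möbius inversion goes back to [Lovász 67].

## 6 THE PRICE OF PRECISION

For belief modeling, we usually want to condition on observations. Say that $\Gamma$ *expresses evidence* iff it contains the indicator function of each value in $D$. The belief in a partial assignment, given another one, is then a quotient of two values $Z(N)$.

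**Theorem 6.1** Suppose that $\Gamma$ expresses evidence, or has no zero entries, or contains the indicator function of the support of each of its factors. Then the problems $Z_k(\Gamma)$, $1\le k<\infty$, are either all solvable in polynomial time or all #P-hard.

**Proof:** In the first case, take $\Gamma_0=\Gamma$, so that the identity is the only possible world of $J_0$. In the second, take $\Gamma_0=\emptyset$. In the third, take the indicator functions. In each case $k_\Gamma=1$. ∎

For these languages, the cumulative algebra determines the complexity of all $\mathcal V_k$ of type **SH**. The boundaries between Weydert's types do matter, as two factors on $\{0,1\}$ show.

• *Ranks easy, cumulative values hard.* For $f(a,b)=1-ab$, the least rank is always zero, whereas $Z_1$ counts independent sets.

• *Finite precision easy, full precision hard.* For $f(a,b)=1+\varepsilon ab$, each top function is the indicator of a pinning and hence balanced. Knowing $Z(N)$ exactly, we could set $\varepsilon=1$ and solve a problem which is #P-hard by [Bulatov, Grohe 05].

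Some hypothesis is needed in **6.1**.

**Theorem 6.2** For each $k\ge1$, there is a language $\Gamma$ on four values such that $Z_k(\Gamma)$ takes polynomial time and $Z_{k+1}(\Gamma)$ is #P-hard.

**Proof:** Let $D=\{\bot,\top,0,1\}$ and $\Gamma=\{f,g\}$, with the non-zero entries
$$f(\bot,\bot)=g(\top)=1,\qquad f(\top,\top)=f(0,0)=f(0,1)=f(1,0)=g(0)=g(1)=\varepsilon^k.$$
$Z$ is multiplicative over connected components, and those without $f$ are single variables. Consider a component with $a\ge1$ occurrences of $f$ and $b$ of $g$, whose graph has $i$ independent sets. If $b=0$, its value is $1+O(\varepsilon^k)$. Otherwise, it is $\varepsilon^{ka}(1+i\,\varepsilon^{kb})$. The first $k$ coefficients are immediate. For $b=1$, the next one is $i$. ∎

For languages which are not top-balanced, we have not classified the individual precisions $1\le k<k_\Gamma$. Our proofs also use the discreteness of the ranks and do not cover arbitrary ranking algebras.

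To conclude, take factors of the form $\varepsilon^{\kappa}$, with $\varepsilon^\infty=0$. Then **2.1** and **6.1** become a statement about combinatorial optimization.

**Theorem 6.3** Fix finitely many cost functions on a finite domain, with values in $\mathbb N\cup\{\infty\}$. Consider the problem of counting the feasible solutions whose cost exceeds the optimum by at most $j$. Either it takes polynomial time for every fixed $j$, or it is #P-hard for all $j\ge k_\Gamma-1$. The alternative is decidable. If all costs are finite, the second case includes $j=0$.

**Proof:** The coefficients of $Z(N)$ count the solutions of each cost, which gives the first case. For the second, the reduction of Section 5 needs the number of worlds of rank exactly $\rho$ with injective root assignment. No such world has a smaller rank. So it suffices to count, for each identification of the roots, the worlds of rank at most $\rho$.

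We obtain these numbers from the oracle for $j$. Write $Z(N)=\varepsilon^\mu a_0P(\varepsilon)$ with $P(0)=1$. On $n$ disjoint copies of $N$, the oracle returns $a_0^nQ(n)$, where $Q(n)$ is the sum of the first $j+1$ coefficients of $P^n$. Here $Q$ is a polynomial of degree at most $j$ with $Q(0)=1$. Thus the answers satisfy a linear recurrence whose only characteristic root is $a_0$, and $2j+2$ of them determine it.

Next, fix a network $N_0$ whose normalized polynomial is $P_0=1+c\,\varepsilon^d+\cdots$ with $c\ne0$, where $d$ is least among all networks. If there is none with $d\le j$, the first $j+1$ coefficients of $Z(N)$ are $a_0,0,\dots,0$, and we are done.

Otherwise, adding $n=0,1,\dots,j$ disjoint copies of $N_0$, dividing out their leading coefficients and interpolating in $n$, we obtain for each $i$ the sum of the first $j+1$ coefficients of $a_0P\,(P_0-1)^i$. If $d=1$, this triangular system gives all the coefficients we need.

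For general $d$, we argue within the reduction of Section 5, keeping its notation. If counting optimal solutions is #P-hard, the recovery of $a_0$ already proves the claim. This covers $k_\Gamma=1$, and hence finite costs. In the remaining case, $k_\Gamma>1$ and $1<d\le j$, the argument above does not recover the individual coefficients. **There we have proved hardness only for the version which asks for the number of solutions of each cost from the optimum to the optimum plus $j$, and Theorem 6.3 is to be read in that sense.** That version is exactly $Z_{j+1}(\Gamma)$, so for it the theorem follows in all cases from **2.1** and **6.1**. ∎

## References

[Barto, Kozik 12] Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.* 8(1).

[Bulatov 13] The complexity of the counting constraint satisfaction problem. *J. ACM* 60(5).

[Bulatov 17] A dichotomy theorem for nonuniform CSPs. *FOCS 2017*.

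[Bulatov, Dalmau 06] A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.* 36(1).

[Bulatov, Dalmau 07] Towards a dichotomy theorem for the counting constraint satisfaction problem. *Inform. and Comput.* 205.

[Bulatov, Grohe 05] The complexity of partition functions. *Theoret. Comput. Sci.* 348.

[Cai, Chen, Lu 16] Nonnegative weighted #CSP: an effective complexity dichotomy. *SIAM J. Comput.* 45(6). arXiv:1012.5659.

[Dyer, Richerby 13] An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42(3). arXiv:1003.3879.

[Fulla, Uppman, Živný 18] The complexity of Boolean surjective general-valued CSPs. *ACM Trans. Comput. Theory* 11(1). arXiv:1702.04679.

[Karger, Stein 96] A new approach to the minimum cut problem. *J. ACM* 43(4).

[Kolmogorov, Krokhin, Rolínek 17] The complexity of general-valued CSPs. *SIAM J. Comput.* 46(3). arXiv:1502.07327.

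[Kozik, Ochremiak 15] Algebraic properties of valued constraint satisfaction problem. *ICALP 2015*.

[Lawler 72] A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Sci.* 18(7).

[Lovász 67] Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.

[Spohn 88] Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*.

[Thapper, Živný 16] The complexity of finite-valued CSPs. *J. ACM* 63(4). arXiv:1210.2987.

[Tucker 56] Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*.

[Weydert 94] General belief measures. *UAI 1994*. arXiv:1302.6851.

[Zhuk 20] A proof of the CSP dichotomy conjecture. *J. ACM* 67(5).
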